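\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ent}{\mathrm H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Talagrand's inequality along Wasserstein geodesics\\ by sorting samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Gozlan, Malamut and Waldspurger: the quadratic Wasserstein geodesic joining a $\kappa_0$-strongly log-concave probability measure on $\R^n$ to a $\kappa_1$-strongly log-concave one satisfies, at time $t$, Talagrand's inequality with the sharp constant $2\bigl((1-t)/\sqrt{\kappa_0}+t/\sqrt{\kappa_1}\bigr)^2$. The proof rests on one observation. Sorting a sample by optimal matching amounts to conditioning it on a convex cone, and so preserves strong log-concavity. Gaussian concentration and the law of large numbers then give the theorem. No displacement convexity is used, and no transport map is differentiated or inverted.
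\end{abstract}

\section{Introduction}

This note gives a new proof of the main theorem of Gozlan, Malamut and Waldspurger \cite[Theorem~2.1]{GMW}. Let $\mu_0,\mu_1$ be probability measures on $\R^n$ that are strongly log-concave with parameters $\kappa_0,\kappa_1>0$, and let $(\mu_t)$ be the Wasserstein geodesic joining them. The theorem states that
\begin{equation}\label{eq:main}
 W_2(\mu_t,\nu)\leq
 \left(\frac{1-t}{\sqrt{\kappa_0}}+\frac{t}{\sqrt{\kappa_1}}\right)
 \sqrt{2\,\Ent(\nu\mid\mu_t)}
\end{equation}
for every $t\in[0,1]$ and every probability measure $\nu$, and that the coefficient is optimal. We deduce \eqref{eq:main} from the ordinary Gaussian concentration of Lipschitz functions. Definitions and standard facts are gathered at the end of this introduction.

The problem goes back to Aishwarya and Rotem \cite{AR}, who asked for a Poincar\'e inequality for odd functions along such geodesics, with even endpoints. The usual curvature criteria do not apply to $\mu_t$, because displacement interpolation does not preserve log-concavity \cite{SW}. Han and Zhu \cite{HZ1} obtained the sharp Poincar\'e inequality, without any symmetry assumption, from Bochner identities at the two endpoints. Their estimate is the linearization of \eqref{eq:main}. Their later preprint \cite{HZ2} develops the Bochner method further and takes up Talagrand interpolation in its Section~11.1. We have not examined that section, and the comparison below is with \cite{GMW}.

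The proof in \cite{GMW} composes Brenier maps and their inverses, and applies twice an inequality of Kolesnikov \cite{Kol} that compares two such maps with a common source. That inequality is derived from the convexity of entropy along generalized geodesics \cite[Proposition~9.3.9]{AGS}. The analytic work lies in this last result, which needs the almost everywhere second derivatives of convex functions, the change of variables formula for nonsmooth maps, and a concavity inequality for determinants.

\medskip

We replace all of this by a remark about finite matchings. Fix distinct points $x_1,\dots,x_N$ of $\R^n$. The configurations $(y_1,\dots,y_N)$ for which $x_j\mapsto y_j$ is an optimal matching are defined by inequalities that are \emph{linear} in $y$. They form a convex cone, whose $N!$ permuted copies tile $(\R^n)^N$. Sorting an independent sample against $x$ is therefore the same as conditioning it on this cone. This operation preserves strong log-concavity, by convexity, and it preserves relative entropy, by symmetry. On the cone the matching is frozen, so the interpolated points $(1-t)x_j+ty_j$ depend on $y$ in a $t$-Lipschitz way. Gaussian concentration then gives the term $t/\sqrt{\kappa_1}$ in \eqref{eq:main}, and exchanging $x$ and $y$ gives the other term. It remains to let $N\to\infty$, for which qualitative convergence is enough.

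Several ingredients are borrowed. From \cite{GMW} we keep the lifting of $\nu$ to a pair of endpoints $(\nu_0,\nu_1)$, the passage through the mixed pair $(\mu_0,\nu_1)$, and the Gaussian example. The idea of reaching Talagrand's inequality through the concentration of the Wasserstein distance to an empirical measure is due to Gozlan \cite{Goz}. Sorting by optimal matching is the basis of the multivariate ranks of \cite{HdBCM,DS}, where the equal probability of the $N!$ cells appears as distribution-freeness. On the line, the log-concavity of order statistics is classical and is exploited in \cite{BL19}. The contribution of this note is to use the convexity of the matching cone in place of displacement convexity.

Section~\ref{sec:proof} contains the whole argument, including a proof of the concentration inequality.

\subsection*{Notation}

We write $\Pp(\R^d)$ for the Borel probability measures on $\R^d$, $\Pp_2(\R^d)$ for those with a finite second moment, and $W_2$ for the quadratic Wasserstein distance, which may be infinite outside $\Pp_2$. The relative entropy $\Ent(p\mid m)$ equals $\int\log(\mathrm dp/\mathrm dm)\dd p$ if $p\ll m$, and $+\infty$ otherwise. It does not increase when both measures are pushed forward by the same map, and
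\begin{equation}\label{eq:entropy}
 \int g\dd p\leq\Ent(p\mid m)+\log\int e^g\dd m
\end{equation}
for every measurable $g$ bounded from below.

For $\kappa>0$, a probability measure $m=e^{-V}\dd x$ is \emph{$\kappa$-strongly log-concave} if $V$ is lower semicontinuous with values in $(-\infty,+\infty]$ and $V-\frac\kappa2|\cdot|^2$ is convex. Such a measure integrates $e^{\kappa|x|^2/4}$. By \eqref{eq:entropy}, every $p$ with $\Ent(p\mid m)<\infty$ then belongs to $\Pp_2$.

We use the following textbook facts.
\begin{enumerate}[label=(\Alph*),leftmargin=2.2em]
\item\label{A} A coupling of $\alpha,\beta\in\Pp_2(\R^n)$ is optimal for $W_2$ if and only if it is concentrated on a cyclically monotone set. If $\alpha$ has a density, the optimal coupling is unique \cite[Theorems~5.10 and~9.4]{Vil}.
\item\label{B} In $\Pp_2(\R^d)$, convergence for $W_2$ is equivalent to weak convergence together with convergence of second moments \cite[Theorem~6.9]{Vil}. By the law of large numbers \cite[Theorem~11.4.1]{Dud}, the empirical measures of an i.i.d.\ sequence with law in $\Pp_2$ thus converge to that law for $W_2$, almost surely.
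\item\label{C} (Pr\'ekopa--Leindler, see \cite[Theorem~7.1]{Gar}.) If $0<s<1$ and $u,v,w\geq0$ are integrable functions on $\R^d$ with $w((1-s)x+sy)\geq u(x)^{1-s}v(y)^s$ for all $x,y$, then $\int w\geq(\int u)^{1-s}(\int v)^s$.
\end{enumerate}
We denote the unique coupling in \ref{A} by $\pi_{\alpha,\beta}$. With $e_t(a,b)=(1-t)a+tb$, the geodesic from $\alpha$ to $\beta$ is $[\alpha,\beta]_t=(e_t)_\#\pi_{\alpha,\beta}$.

Finally, $(\R^n)^N$ carries the scalar product $\langle x,y\rangle=\sum_jx_j\cdot y_j$ and the associated norm. For $y\in(\R^n)^N$ and a permutation $\sigma$ of $\{1,\dots,N\}$, we set
\[
 y\circ\sigma=(y_{\sigma(1)},\dots,y_{\sigma(N)}),
 \qquad
 \ell_N(y)=\frac1N\sum_{j=1}^N\delta_{y_j}.
\]

\section{Talagrand inequality from sorted samples}\label{sec:proof}

\begin{theorem}[Gozlan, Malamut and Waldspurger]\label{thm:main}
For $i=0,1$, let $\kappa_i>0$ and let $\mu_i\in\Pp(\R^n)$ be $\kappa_i$-strongly log-concave. Fix $t\in[0,1]$, and set
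\[
 \mu_t=[\mu_0,\mu_1]_t,\qquad c_t=\frac{1-t}{\sqrt{\kappa_0}}+\frac{t}{\sqrt{\kappa_1}}.
\]
Then
\[
 W_2(\mu_t,\nu)\leq c_t\sqrt{2\,\Ent(\nu\mid\mu_t)},\qquad \nu\in\Pp(\R^n).
\]
For no choice of $n$, $\kappa_0$, $\kappa_1$ and $t$ can $c_t$ be replaced by a smaller number.
\end{theorem}

The only inequality of geometric nature that we need is Gaussian concentration, in the entropic form of Bobkov and G\"otze \cite{BG}. We include the classical proof, which follows Maurey \cite{Mau} and Bobkov and Ledoux \cite{BL00}, to make clear that infinite values of the potential cause no difficulty.

\begin{lemma}[Gaussian concentration]\label{lem:concentration}
Let $m\in\Pp(\R^d)$ be $\kappa$-strongly log-concave, and let $f:\R^d\to\R$ be bounded and $L$-Lipschitz. If $\Ent(p\mid m)<\infty$, then
\[
 \int f\dd p-\int f\dd m\leq L\sqrt{\frac{2\,\Ent(p\mid m)}{\kappa}}.
\]
\end{lemma}

\begin{proof}
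Write $m=e^{-V}\dd x$ and assume $\int f\dd m=0$. Let $\lambda>0$, $0<s<1$ and $a=\lambda^2L^2/(2\kappa)$. We have
\begin{gather*}
 \lambda\bigl(f(y)-f(x)\bigr)\leq a+\tfrac\kappa2|x-y|^2,\\
 V((1-s)x+sy)\leq(1-s)V(x)+sV(y)-\tfrac\kappa2s(1-s)|x-y|^2.
\end{gather*}
Hence \ref{C} applies to $u=e^{-s\lambda f-V}$, $v=e^{(1-s)\lambda f-V}$ and $w=e^{s(1-s)a-V}$. Since $\int u\geq1$ by Jensen's inequality, we get $\int e^{(1-s)\lambda f}\dd m\leq e^{(1-s)a}$. Letting $s\to0$ and using \eqref{eq:entropy} gives $\lambda\int f\dd p\leq\Ent(p\mid m)+a$. It remains to optimize over $\lambda$.
\end{proof}

We now come to the main observation. For $x\in(\R^n)^N$, define the closed convex cone
\[
 C(x)=\bigl\{y\in(\R^n)^N:\ \langle x,y\rangle\geq\langle x,y\circ\sigma\rangle\text{ for every permutation }\sigma\bigr\}.
\]
Thus $y\in C(x)$ means that pairing $x_j$ with $y_j$ minimizes the quadratic cost among all matchings. This relation is symmetric: $y\in C(x)$ if and only if $x\in C(y)$. For $\beta\in\Pp(\R^n)$, set
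\[
 \beta^x=N!\,\one_{C(x)}\,\beta^{\otimes N}.
\]

\begin{lemma}[Sorting is conditioning on a cone]\label{lem:sorting}
Let $x\in(\R^n)^N$ have pairwise distinct entries.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For Lebesgue almost every $y$, there is exactly one $\sigma$ with $y\circ\sigma\in C(x)$; we write $S_xy=y\circ\sigma$. If $\beta$ has a density and $Y\sim\beta^{\otimes N}$, then $S_xY$ has law $\beta^x$.
\item If $\mu$ is $\kappa$-strongly log-concave, so is $\mu^x$. If moreover $\Ent(\nu\mid\mu)<\infty$, then $\Ent(\nu^x\mid\mu^x)=N\,\Ent(\nu\mid\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $N!$ linear forms $y\mapsto\langle x,y\circ\sigma\rangle=\langle x\circ\sigma^{-1},y\rangle$ are distinct. Outside finitely many hyperplanes, exactly one of them is largest, which is the first claim. Each $Y\circ\sigma$ has law $\beta^{\otimes N}$, so for every Borel set $A$,
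\[
 \mathbb P(S_xY\in A)=\sum_\sigma\mathbb P\bigl(Y\circ\sigma\in A\cap C(x)\bigr)=\beta^x(A).
\]
(ii) If $\mu=e^{-V}\dd y$, the potential of $\mu^x$ equals $\sum_jV(y_j)-\log N!$ on the closed convex set $C(x)$ and $+\infty$ elsewhere. This gives the first claim. If $\nu=h\mu$, the density of $\nu^x$ with respect to $\mu^x$ is the symmetric function $\prod_jh(y_j)$. Its logarithm takes the same value at $S_xY$ and at $Y$, so (i) with $Y\sim\nu^{\otimes N}$ yields
\[
 \Ent(\nu^x\mid\mu^x)=\mathbb E\sum_j\log h(Y_j)=N\,\Ent(\nu\mid\mu).\qedhere
\]
\end{proof}

The last lemma is the usual stability of optimal couplings, written for samples.

\begin{lemma}[Law of large numbers for matchings]\label{lem:lln}
Let $\alpha,\beta\in\Pp_2(\R^n)$ have densities. Let $X$ and $Y$ consist of the first $N$ terms of two independent i.i.d.\ sequences with laws $\alpha$ and $\beta$. Then, almost surely, $\ell_N\bigl((1-t)X+tS_XY\bigr)\to[\alpha,\beta]_t$ for $W_2$ as $N\to\infty$.
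\end{lemma}

\begin{proof}
By \ref{B}, almost surely $\ell_N(X)\to\alpha$ and $\ell_N(Y)\to\beta$ for $W_2$. The measure $\pi_N=\frac1N\sum_j\delta_{(X_j,(S_XY)_j)}$ is an optimal coupling of $\ell_N(X)$ and $\ell_N(Y)$, since bistochastic matrices are convex combinations of permutation matrices. The sequence $(\pi_N)$ is tight. Any weak limit point is a coupling of $\alpha$ and $\beta$ of cost at most $\lim_NW_2^2(\ell_N(X),\ell_N(Y))=W_2^2(\alpha,\beta)$, hence equals $\pi_{\alpha,\beta}$. Second moments converge as well, so $\pi_N\to\pi_{\alpha,\beta}$ for $W_2$. We conclude by applying the Lipschitz map $e_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may suppose that $\nu=h\mu_t$ and that $H=\Ent(\nu\mid\mu_t)$ is finite. Let $\pi=\pi_{\mu_0,\mu_1}$ and $\rho=(h\circ e_t)\,\pi$, so that $(e_t)_\#\rho=\nu$ and $\Ent(\rho\mid\pi)=H$. The marginals $\nu_0,\nu_1$ of $\rho$ satisfy $\Ent(\nu_i\mid\mu_i)\leq H$. In particular, they have densities and finite second moments. Since $\rho\ll\pi$, fact \ref{A} shows that $\rho$ is optimal, and therefore
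\[
 \nu=[\nu_0,\nu_1]_t,\qquad R:=W_2(\mu_t,\nu)<\infty.
\]

For $x,y\in(\R^n)^N$, put
\[
 F(x,y)=\min\Bigl\{R,\ W_2\bigl(\mu_t,\ell_N((1-t)x+ty)\bigr)\Bigr\}.
\]
As $W_2(\ell_N(z),\ell_N(z'))\leq|z-z'|/\sqrt N$, this bounded function is $(1-t)/\sqrt N$-Lipschitz in $x$ and $t/\sqrt N$-Lipschitz in $y$. Given $\alpha,\beta\in\Pp_2(\R^n)$ with densities, take independent $X\sim\alpha^{\otimes N}$ and $Y\sim\beta^{\otimes N}$. The entries of each are almost surely distinct. Set $I_N(\alpha,\beta)=\mathbb E\,F(X,S_XY)$. By Lemma~\ref{lem:sorting}(i),
\begin{equation}\label{eq:fubini}
 I_N(\alpha,\beta)
 =\int\!\!\int F(x,y)\dd\beta^x(y)\dd\alpha^{\otimes N}(x)
 =\int\!\!\int F(x,y)\dd\alpha^y(x)\dd\beta^{\otimes N}(y).
\end{equation}
The second equality is Fubini's theorem, because $\one_{C(x)}(y)=\one_{C(y)}(x)$.

For fixed $x$ with distinct entries, apply Lemma~\ref{lem:concentration} to $f=F(x,\cdot)$, $m=\mu_1^x$ and $p=\nu_1^x$. By Lemma~\ref{lem:sorting}(ii), $m$ is $\kappa_1$-strongly log-concave and $\Ent(p\mid m)\leq NH$. Integrating against $\mu_0^{\otimes N}$ and using the first formula in \eqref{eq:fubini}, we obtain
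\[
 I_N(\mu_0,\nu_1)-I_N(\mu_0,\mu_1)
 \leq\frac{t}{\sqrt N}\sqrt{\frac{2NH}{\kappa_1}}
 =t\sqrt{\frac{2H}{\kappa_1}}.
\]
The same argument with $f=F(\cdot,y)$, $m=\mu_0^y$, $p=\nu_0^y$ and the second formula in \eqref{eq:fubini} gives
\[
 I_N(\nu_0,\nu_1)-I_N(\mu_0,\nu_1)\leq(1-t)\sqrt{\frac{2H}{\kappa_0}}.
\]
Adding the two bounds,
\[
 I_N(\nu_0,\nu_1)-I_N(\mu_0,\mu_1)\leq c_t\sqrt{2H}.
\]
By Lemma~\ref{lem:lln} and bounded convergence, $I_N(\nu_0,\nu_1)\to R$ and $I_N(\mu_0,\mu_1)\to0$. Hence $R\leq c_t\sqrt{2H}$, as claimed.

For optimality, let $\mu_i$ be the centered Gaussian measure with covariance $\kappa_i^{-1}\mathrm{Id}$. The optimal coupling is induced by a dilation, so $\mu_t$ is the centered Gaussian measure with covariance $c_t^2\,\mathrm{Id}$. Its translate $\nu$ by a vector $b\neq0$ has $W_2(\mu_t,\nu)=|b|$ and $\Ent(\nu\mid\mu_t)=|b|^2/(2c_t^2)$, which gives equality.
\end{proof}

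\begin{remark}
The planar example of \cite[Section~5]{GMW} shows that Talagrand's inequality for the two endpoints alone does not pass to the interpolants. The proof above shows what strong log-concavity adds: the Gaussian concentration of $\mu_i^{\otimes N}$ survives, with the same constant, conditioning on the matching cone.
\end{remark}

\end{document}
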